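\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Xh}{\widehat{\mathbf{X}}}
\newcommand{\Xb}{\overline{\mathbf{X}}}
\newcommand{\Gb}{\overline{\mathbf{G}}}
\newcommand{\e}{\bm{e}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
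\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\sumt}{\sum_{t=1}^T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Recovery Guarantees for\\ Time-varying Pairwise Comparison Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wakin bounded the error of weighted least squares in completing a low-rank skew-symmetric matrix, one factor of which follows a Gaussian random walk. In this work, we give a short proof of their theorem, with a correction that turns out to be necessary. The proof combines a union bound over a grid, an exponential moment of a random matrix, and a chi-square tail bound. Beyond elementary probability and linear algebra, it uses only the Golden--Thompson inequality. The correction is a bias term that comes from the correlation of the drift across time. This term is absorbed whenever an $N\times N$ matrix has been sampled at most $N^2\log(2N)$ times in the past. We then obtain the original conclusion under the original sample complexity, and with one of its two error terms removed. For longer histories, we show that the bias term cannot be dropped, and we give a counterexample to the unrestricted statement.
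\end{abstract}

\section{Introduction}

Comparisons among $N$ items can be stored in a skew-symmetric $N\times N$ matrix. When they are differences of scalar scores, the matrix has rank at most two and can be completed from few entries~\cite{gleich}. Other low-rank skew-symmetric matrices describe preferences with cycles~\cite{yang,lee}. Li and Wakin~\cite{li} let one latent factor of such a matrix drift over time. Their main result, \cite[Theorem~3.1]{li}, bounds the error of a weighted least squares estimate of the current matrix.

Their proof builds on the analysis of dynamic matrix completion by Xu and Davenport~\cite{xu}. Its central input is the restricted strong convexity bound \cite[Lemma~E.1]{xu}, which adapts an argument of Klopp~\cite{klopp}, itself a streamlining of~\cite{negahban}. That argument requires peeling, Massart's concentration inequality for empirical processes, the contraction principle, and a bound on the expected norm of a Rademacher sum of matrices. The residual is then treated with the matrix Bernstein inequality and a norm bound for Gaussian matrices. We know of no other route to the theorem in the literature. For static nuclear-norm estimators, Liu and Weng~\cite{liu} sharpen Klopp's bound with a different peeling scheme and stronger matrix inequalities. Chen, Yang and Yao~\cite{chen} study smooth dynamics with a different estimator, in which the quadratic part of the loss is replaced by its expectation.

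{\bf Contribution.} We give a proof that needs none of the empirical process tools above. Because the rank is constrained exactly, strong convexity only has to be checked on a finite subset of a single sphere, where a scalar Chernoff bound suffices. The residual is controlled by one exponential moment, which is a diagonal matrix and into which the Gaussian noise can be integrated exactly. All three estimates on the drift are instances of one chi-square bound. No result of~\cite{li} or~\cite{xu} is used.

We do not prove \cite[Theorem~3.1]{li} verbatim, because it is false when the history is long. What we prove is the same bound, with the same sample complexity and probability, in which one error term is deleted and a bias term is added. We also prove a matching lower bound for the bias term. Under the mild conditions of that lower bound, our theorem therefore yields the original one in every regime where the latter is true.

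The individual devices are not new. Rounding low-rank factors before a union bound was used for entry sampling by Meka, Jain and Dhillon~\cite{meka}, and Soni et al.~\cite{soni} obtain rates of the present type for static estimators defined on a grid. The lower tail bound for non-negative variables appears in~\cite{maurer}, and McRae~\cite{mcrae} combines it with a net for rank-one measurements. Rescaling to one sphere is standard in learning theory~\cite{mendelson}. The trace exponential method is due to Ahlswede and Winter~\cite{aw}; see~\cite{recht} for its use in matrix completion and~\cite{tropp} for dilations. The distance from the target to the weighted average of the trajectory also appears as a bias in~\cite{chen}.

{\bf Organization.} Section~\ref{sec:prob} recalls the model. Section~\ref{sec:err} states the guarantee and compares it with that of~\cite{li}. Section~\ref{sec:nec} shows that the bias term is needed, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}.

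{\bf Notation.} Vectors and matrices are set in boldface. The superscripts $t$ and $T$ are time indices, while $^\top$ is the transpose. We write $\X_{i:}$ for row $i$ of $\X$, $\e_i$ for a standard basis vector, and $[T]$ for $\{1,\dots,T\}$. The norms $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the Frobenius, spectral, nuclear and largest-entry norms. The letters $C,C_1,c_1,\dots$ stand for numerical constants, and $\ell\triangleq\log(2N)$.

\section{Problem Formulation}
\label{sec:prob}

In the model of~\cite{li}, a deterministic factor $\Q\in\RRR^{N\times r}$ and a moving factor $\bS^t\in\RRR^{N\times r}$ generate the matrices
\begin{align}
\X^t=\bS^t\Q^\top-\Q{\bS^t}^\top\quad(t\in[T]),\qquad \bS^t=\bS^{t-1}+\E^t\quad(2\le t\le T),
\label{eq:model}
\end{align}
where all entries of $\E^2,\dots,\E^T$ are independent $\NN(0,\sigma_2^2)$ variables. The data are
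\begin{align}
\y^t=\cA^t(\X^t)+\z^t\in\RRR^M,\qquad [\cA^t(\X)]_m=\langle\A^t_m,\X\rangle,\qquad t\in[T],
\label{eq:data}
\end{align}
where all entries of $\z^1,\dots,\z^T$ are independent $\NN(0,\sigma_1^2)$ variables. The trajectory, the operators and the noise are mutually independent. Given $a>0$ and non-negative weights $\w=(w_1,\dots,w_T)$ that sum to one, the estimate of $\X^T$ is any minimizer
\begin{align}
\Xh^T\in\arg\min_{\substack{\X=\F\G^\top-\G\F^\top\\ \F,\G\in\RRR^{N\times r},\ \|\X\|_\infty\le a}}\ \frac12\sumt w_t\left\|\cA^t(\X)-\y^t\right\|_2^2,
\label{eq:opt}
\end{align}
and its error is $\Delta^T\triangleq\Xh^T-\X^T$.

Replacing $(\bS^t,\Q,\sigma_2)$ by $(\bS^t/c,c\Q,\sigma_2/c)$ changes neither the matrices $\X^t$ nor the data. A bound in terms of $\sigma_2$ therefore presupposes a scale for $\Q$. In~\cite{li} the scale is implicit in the estimates imported from~\cite{xu}, where the fixed factor has orthonormal columns. We assume only that
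\begin{align*}
\|\Q\|\le1.
\end{align*}
For an arbitrary $\Q$, our main theorem holds with $\sigma_2\|\Q\|$ in place of $\sigma_2$.

\section{Theoretical Recovery Guarantees}
\label{sec:err}

We use the same sampling model and notion of incoherence as~\cite{li,xu}.

\begin{Definition}
The operator $\cA^t$ is a {\em uniform sampling ensemble} if $\A_1^t,\dots,\A_M^t$ are independent and uniform on $\{\e_i\e_j^\top: i,j\in[N]\}$.
\end{Definition}

\begin{Definition}
An $N\times N$ matrix of rank $k$ with compact SVD $\U\boldsymbol{\Sigma}\V^\top$ is {\em $\mu$-incoherent} if every row of $\U$ and of $\V$ has Euclidean norm at most $\mu\sqrt{k/N}$.
\end{Definition}

Put
\begin{align*}
V\triangleq\sumt w_t^2\left(\sigma_1^2+2(T-t)\sigma_2^2\right),\qquad
\Lambda\triangleq\frac{\sigma_2\mu\sqrt r}{\sqrt N}\max_t w_t\sqrt{T-t}+\sigma_1\max_t w_t .
\end{align*}
In this notation, \cite[Theorem~3.1]{li} assumes that $M\ge CN\ell\log(2TN^3)\Lambda^2/V$ and asserts that, with probability at least $1-c_1N^{-1}-c_2TNe^{-N}$,
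\begin{align}
\|\Delta^T\|_F^2\le\max\{B_1,B_2\},\qquad
B_1\triangleq C_1a^2N^2\sqrt{\frac{\|\w\|_2^2\,\ell}{M}},\qquad
B_2\triangleq C_2\frac{rN^3\ell}{M}\left(V+a^2\|\w\|_2^2\right).
\label{eq:LW}
\end{align}
We need one more function of the weights,
\begin{align}
\kappa\triangleq\sum_{s=1}^{T-1}(w_1+\dots+w_s)^2=\sum_{t,t'=1}^T w_tw_{t'}\left(T-\max\{t,t'\}\right).
\label{eq:kappa}
\end{align}
Since $\X^T$ may be random, the hypotheses on it form an event,
\begin{align*}
\cH\triangleq\left\{\X^T\text{ has rank }2r,\text{ is $\mu$-incoherent, and satisfies }\|\X^T\|_\infty\le a\right\}.
\end{align*}
Our main theorem is the following.

\begin{Theorem}\label{thm:main}
Consider the model \eqref{eq:model}--\eqref{eq:data} with independent uniform sampling ensembles, and let $1\le\mu\le\sqrt{N/(2r)}$. Suppose that
\begin{align}
MV\ge 2N\log(2N)\log(2TN^3)\,\Lambda^2.
\label{eq:M}
\end{align}
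Then, outside an event of probability at most $2N^{-1}+TNe^{-N}$, the hypotheses $\cH$ imply that every minimizer in \eqref{eq:opt} satisfies
\begin{align}
\|\Delta^T\|_F^2\le\max\{B_2,B_3\},\qquad B_3\triangleq C_3\,rN\sigma_2^2\kappa.
\label{eq:main}
\end{align}
In particular, if $M(T-1)\le N^2\log(2N)$, or $\sigma_2=0$, or $w_T=1$, then $\|\Delta^T\|_F^2\le B_2$ and \eqref{eq:LW} holds.
\end{Theorem}

Appendix~\ref{app:main} contains the proof. Condition~\eqref{eq:M} is the sample complexity of~\cite{li} with $C=2$. The term $B_1$, a by-product of peeling, has disappeared, as it does in the static setting of~\cite{liu}. Incoherence is needed only at time $T$. Moreover, \eqref{eq:main} does not require the conditions $M\le N^2\ell$ and $M\|\w\|_2^2\ge cN\ell\max_tw_t^2$, both of which are invoked during the proof in~\cite{li}.

The term $B_3$ can be traced to one step of that proof. Near its end, the weighted sum of the drift and noise matrices (denoted $\sum_tw_t\F^t$ there) is bounded as if the variances of the summands added up. However, the differences $\bS^t-\bS^T$ share their innovations, and adding variances retains only the terms $t=t'$ in~\eqref{eq:kappa}. Were these differences independent, our proof would go through unchanged with $\kappa=\sum_tw_t^2(T-t)$, and it would give \eqref{eq:LW} for all $T$ and all $M\le N^2\ell$. Thus $B_3$ reflects the model and is not a cost of the shorter argument.

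\section{Necessity of the Bias Term}
\label{sec:nec}

The program \eqref{eq:opt} in fact estimates the weighted average $\Xb\triangleq\sumt w_t\X^t$, whose squared distance from $\X^T$ is of order $B_3$. The next result, proved in Appendix~\ref{app:lower}, makes this precise.

\begin{Theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:main}, suppose also that $\Q^\top\Q=\I_r$ and $M\|\w\|_2^2\ge N\ell\max_tw_t^2$. Then, outside an event of probability at most $18N^{-1}+TNe^{-N}$, the hypotheses $\cH$ and $\|\Xb\|_\infty\le a$ imply
\begin{align*}
\|\Xh^T-\Xb\|_F^2\le B_2\qquad\text{and}\qquad\|\Delta^T\|_F^2\ge\tfrac14\,rN\sigma_2^2\kappa-B_2 .
\end{align*}
\end{Theorem}

The extra condition on $M$ holds whenever $M\ge N\ell$, and the condition on $\Xb$ holds whenever every $\X^t$ has entries bounded by $a$. In this setting, the two theorems show that \eqref{eq:LW} is valid up to constants exactly when $B_3=O(\max\{B_1,B_2\})$.

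For a concrete counterexample to \eqref{eq:LW}, let $\bS^1$ be a standard Gaussian vector independent of the innovations, and take
\begin{align*}
r=1,\quad \Q=\frac{\mathbf 1}{\sqrt N},\quad \mu=\sqrt{\frac N2},\quad \sigma_1=\sigma_2=1,\quad T=N,\quad M=N^2,\quad w_t=\frac1N,\quad a=4\sqrt\ell,
\end{align*}
where $\mathbf 1$ is the all-ones vector. Every $\X^t$ has rank two almost surely, and incoherence is automatic for this $\mu$. Each entry $X^t_{ij}$ is a centered Gaussian variable of variance at most $2$. Hence $\max_t\|\X^t\|_\infty\le a$ except with probability $2N^3e^{-a^2/4}=1/(8N)$. We have $V=1$ and $\Lambda^2\le2/N$, so for large $N$ all of the above conditions on $M$ hold, whatever their constants. Finally,
\begin{align*}
B_1=O\big(\sqrt N\,\ell^{3/2}\big),\qquad B_2=O(N\ell),\qquad \kappa=\frac{(N-1)(2N-1)}{6N}.
\end{align*}
By Theorem~\ref{thm:lower}, with probability tending to one, all hypotheses of \cite[Theorem~3.1]{li} hold and $\|\Delta^T\|_F^2\ge N^2/13$. The right-hand side of \eqref{eq:LW} is only $O(N\log N)$.

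\section{Conclusions}
\label{sec:conc}

We have derived a recovery guarantee for time-varying pairwise comparison matrices from three exponential moment bounds. We have also identified the bias term that the guarantee of~\cite{li} needs for long histories.

Two questions remain. The grid argument depends on the exact rank constraint and costs a factor $\log(2N)$, so it would be interesting to find an equally short proof for nuclear-norm estimators or without the logarithm. In addition, the weights recommended in~\cite{li} were chosen without regard to $B_3$. Minimizing $B_2+B_3$ is still a convex quadratic program in $\w$, and its solution may perform better when $T$ is large.

\begin{thebibliography}{99}

\bibitem{gleich} D.~F. Gleich and L.-H. Lim, ``Rank aggregation via nuclear norm minimization,'' in {\em Proc. ACM SIGKDD}, 2011.

\bibitem{yang} D.~Yang and M.~B. Wakin, ``Modeling and recovering non-transitive pairwise comparison matrices,'' in {\em Proc. Int. Conf. Sampling Theory and Applications}, 2015.

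\bibitem{lee} S.~M. Lee and Y.~Chen, ``Pairwise comparisons without stochastic transitivity: Model, theory and applications,'' {\em J. Mach. Learn. Res.}, vol.~27, no.~161, pp.~1--49, 2026.

\bibitem{li} S.~Li and M.~B. Wakin, ``Recovery guarantees for time-varying pairwise comparison matrices with non-transitivity,'' arXiv:2106.09151, 2021.

\bibitem{xu} L.~Xu and M.~A. Davenport, ``Dynamic matrix recovery from incomplete observations under an exact low-rank constraint,'' in {\em Advances in Neural Information Processing Systems}, 2016. arXiv:1610.09420.

\bibitem{klopp} O.~Klopp, ``Noisy low-rank matrix completion with general sampling distribution,'' {\em Bernoulli}, vol.~20, no.~1, pp.~282--303, 2014.

\bibitem{negahban} S.~Negahban and M.~J. Wainwright, ``Restricted strong convexity and weighted matrix completion: Optimal bounds with noise,'' {\em J. Mach. Learn. Res.}, vol.~13, 2012.

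\bibitem{liu} D.~Liu and H.~Weng, ``Sharp bounds for multiple models in matrix completion,'' arXiv:2411.13199, 2024.

\bibitem{chen} Z.~Chen, Y.~Yang, and F.~Yao, ``Dynamic matrix recovery,'' arXiv:2305.10524, 2023.

\bibitem{meka} R.~Meka, P.~Jain, and I.~S. Dhillon, ``Guaranteed rank minimization via singular value projection,'' arXiv:0909.5457, 2009.

\bibitem{soni} A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella, ``Noisy matrix completion under sparse factor models,'' arXiv:1411.0282, 2014.

\bibitem{maurer} A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' {\em J. Inequal. Pure Appl. Math.}, vol.~4, no.~1, article~15, 2003.

\bibitem{mcrae} A.~D. McRae, ``Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements,'' arXiv:2609.06146, 2026.

\bibitem{mendelson} S.~Mendelson, ``Learning without concentration,'' {\em J. ACM}, vol.~62, no.~3, 2015.

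\bibitem{aw} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' {\em IEEE Trans. Inform. Theory}, vol.~48, no.~3, pp.~569--579, 2002.

\bibitem{recht} B.~Recht, ``A simpler approach to matrix completion,'' {\em J. Mach. Learn. Res.}, vol.~12, 2011.

\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' {\em Found. Trends Mach. Learn.}, vol.~8, 2015.

\bibitem{bhatia} R.~Bhatia, {\em Matrix Analysis}. Springer, 1997.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The one outside result we use is the Golden--Thompson inequality \cite[Section~IX.3]{bhatia}: real symmetric matrices $\Y,\Z$ of the same size satisfy $\tr e^{\Y+\Z}\le\tr(e^{\Y}e^{\Z})$. Note that the range of $\mu$ forces $N\ge2r$. Let $p\triangleq M/N^2$, and define a random seminorm by
\begin{align*}
\|\D\|_w^2\triangleq\frac1p\sum_{t,m}w_t\langle\A^t_m,\D\rangle^2 .
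\end{align*}
Since the weights sum to one, $\EEE\|\D\|_w^2=\|\D\|_F^2$, and $\|\D\|_w\le N\|\D\|_\infty$ for every outcome.

\begin{Lemma}\label{lem:grid}
Let $\rho^2\triangleq528\,rN\ell a^2\|\w\|_2^2/p$. With probability at least $1-1/(2N)$, we have $\|\D\|_w\ge\|\D\|_F/4$ for all $\D$ with $\rank(\D)\le4r$, $\|\D\|_\infty\le2a$ and $\|\D\|_F\ge\rho$.
\end{Lemma}

\begin{proof}
Scaling $\D$ down preserves the first two constraints, so it suffices to treat the set $\cK$ of such matrices with $\|\D\|_F=\rho$.

For fixed $\D\in\cK$, the quantity $\|\D\|_w^2$ is a sum of independent non-negative variables. Their means add up to $\rho^2$, and their second moments add up to at most $4a^2\|\w\|_2^2\rho^2/p$. Take $\lambda=p/(8a^2\|\w\|_2^2)$. Markov's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\begin{align*}
\PPP\left(\|\D\|_w\le\frac\rho2\right)
\le\exp\left(\frac{\lambda\rho^2}4-\lambda\rho^2+\frac{2\lambda^2a^2\|\w\|_2^2\rho^2}{p}\right)
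=e^{-\lambda\rho^2/2}=(2N)^{-33rN}.
\end{align*}

Using the SVD, fix for each $\D\in\cK$ a factorization $\D=\rho\F\G^\top$ with $\F,\G\in[-1,1]^{N\times4r}$. Cutting $[-1,1]$ into $(2N)^4$ intervals of length $\delta=1/(8N^4)$ sorts the pairs $(\F,\G)$, and hence $\cK$, into at most $(2N)^{32rN}$ non-empty classes. Two members of a class satisfy
\begin{align*}
\|\D-\D'\|_w\le N\|\D-\D'\|_\infty\le N\cdot8r\delta\rho\le\rho/4 .
\end{align*}
Choose one member of each class. With probability at least $1-(2N)^{-rN}$, all chosen members have seminorm above $\rho/2$. The triangle inequality then gives $\|\D\|_w\ge\rho/4$ on all of $\cK$.
\end{proof}

\begin{Lemma}\label{lem:noise}
Let $\bH^1,\dots,\bH^T$ be fixed skew-symmetric matrices, put $s^t_{ij}\triangleq w_t^2\big(\sigma_1^2+(H^t_{ij})^2\big)$, and let $v$ satisfy
\begin{align}
\sumt\max_i\frac1N\sum_{j=1}^Ns^t_{ij}\le v,\qquad \max_{t,i,j}s^t_{ij}\le\frac{Mv}{N\ell}.
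\label{eq:v}
\end{align}
Define $\J\triangleq p^{-1}\sum_{t,m}\xi^t_m\A^t_m$ with $\xi^t_m\triangleq w_t(\langle\A^t_m,\bH^t\rangle+z^t_m)$. Then $\EEE\J=\sum_tw_t\bH^t$, and $\|\J-\EEE\J\|^2\le36N\ell v/p$ with probability at least $1-1/(2N)$.
\end{Lemma}

\begin{proof}
The formula for the mean is immediate. If $v=0$ then $\J=\mathbf 0$. Otherwise let $\theta=\sqrt{N\ell/(Mv)}$, so that $\theta^2s^t_{ij}\le1$. Take independent random signs $\gamma^t_m$, and set
\begin{align*}
\R^t_m\triangleq\gamma^t_m\xi^t_m\begin{bmatrix}\mathbf 0&\A^t_m\\ {\A^t_m}^\top&\mathbf 0\end{bmatrix},\qquad \R\triangleq\sum_{t,m}\R^t_m .
\end{align*}
Given $\A^t_m=\e_i\e_j^\top$, we have $(\R^t_m)^2=(\xi^t_m)^2\bP_{ij}$, where $\bP_{ij}$ projects onto coordinates $i$ and $N+j$. Averaging $e^{\theta\R^t_m}$ over the sign therefore gives $\I+(\cosh(\theta\xi^t_m)-1)\bP_{ij}$. Averaging over the noise,
\begin{align*}
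\EEE_z\cosh(\theta\xi^t_m)=\cosh(\theta w_tH^t_{ij})\,e^{\theta^2w_t^2\sigma_1^2/2}\le e^{\theta^2s^t_{ij}/2}\le1+\theta^2s^t_{ij}.
\end{align*}
Now average over $(i,j)$ and use $s^t_{ij}=s^t_{ji}$. This shows that $\EEE e^{\theta\R^t_m}$ is diagonal, with norm at most $1+\theta^2N^{-2}\max_i\sum_js^t_{ij}$.

For independent symmetric $\Y$ and $\Z$, Golden--Thompson gives $\EEE\tr e^{\Y+\Z}\le\|\EEE e^{\Z}\|\,\EEE\tr e^{\Y}$. The spectrum of $\R$ is symmetric about zero, so removing the summands one at a time yields
\begin{align*}
\EEE e^{\theta\|\R\|}\le\EEE\tr e^{\theta\R}\le2N\exp(\theta^2Mv/N)=e^{2\ell}.
\end{align*}
It remains to remove the signs. Let $\J'$ be an independent copy of $\J$. The summands of $\J-\J'$ are independent and symmetrically distributed, so multiplying them by $\gamma^t_m$ does not change the law of the sum. By Jensen's inequality, and then the triangle inequality and convexity,
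\begin{align*}
\EEE e^{\theta p\|\J-\EEE\J\|/2}\le\EEE e^{\theta p\|\J-\J'\|/2}\le\EEE e^{\theta\|\R\|}\le e^{2\ell}.
\end{align*}
By Markov's inequality, $\theta p\|\J-\EEE\J\|\le6\ell$ with probability at least $1-e^{-\ell}$, which is the claim.
\end{proof}

\noindent
{\bf (1) Bounding the error for a fixed trajectory.} Condition on $\bS^1,\dots,\bS^T$, and recall that $\Xb=\sum_tw_t\X^t$. Let $\X$ be a fixed feasible point of \eqref{eq:opt}, take $\bH^t=\X^t-\X$, and let $v$ satisfy \eqref{eq:v}. Then $\EEE\J=\Xb-\X$. The difference $\D=\Xh^T-\X$ has rank at most $4r$ and entries bounded by $2a$. The objective at $\Xh^T$ is at most the objective at $\X$. Expanding the squares and using $\|\D\|_*\le2\sqrt r\|\D\|_F$, we get
\begin{align*}
\|\D\|_w^2\le2\langle\J,\D\rangle\le2\left(2\sqrt r\,\|\J-\EEE\J\|+\|\Xb-\X\|_F\right)\|\D\|_F .
\end{align*}
On the event of Lemma~\ref{lem:grid}, either $\|\D\|_F<\rho$ or the left-hand side is at least $\|\D\|_F^2/16$. Together with Lemma~\ref{lem:noise}, this shows that with probability at least $1-1/N$,
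\begin{align}
\|\Xh^T-\X\|_F^2\le C\,\frac{rN^3\ell}{M}\left(v+a^2\|\w\|_2^2\right)+C\,\|\Xb-\X\|_F^2 .
\label{eq:oracle}
\end{align}

\noindent
{\bf (2) Bounding the drift.} We may assume that $\cH$ is not empty. On $\cH$, the range of $\X^T$ has dimension $2r$ and lies in the span of the $2r$ columns of $\bS^T$ and $\Q$, so it equals that span. The left singular vectors of $\X^T$ thus satisfy $\Q=\U\U^\top\Q$. This gives the deterministic bound $\|\Q_{i:}\|_2^2\le2\mu^2r/N$ for all $i$.

Let $\Phi(\G)\triangleq\G\Q^\top-\Q\G^\top$, so that $\|\Phi(\G)\|_F\le2\|\G\|_F$. If $\G\in\RRR^{N\times r}$ has independent $\NN(0,\sigma^2)$ entries, then the covariance of $\Phi(\G)$, viewed as a vector, has rank at most $rN$ and norm at most $4\sigma^2$. Its $(i,j)$ entry has variance at most $\sigma^2(\|\Q_{i:}\|_2^2+\|\Q_{j:}\|_2^2)\le4\sigma^2\mu^2r/N$. These facts apply to
\begin{align}
\bH^t\triangleq\X^t-\X^T=\Phi(\bS^t-\bS^T)\qquad\text{and}\qquad
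\Xb-\X^T=\Phi(\Gb),\quad \Gb\triangleq-\sum_{s=1}^{T-1}(w_1+\dots+w_s)\E^{s+1},
\label{eq:G}
\end{align}
with $\sigma^2=\sigma_2^2(T-t)$ and $\sigma^2=\sigma_2^2\kappa$, respectively.

If a centered Gaussian vector $\h$ has covariance of rank at most $d$ and norm at most $\tau>0$, then $\EEE e^{\|\h\|_2^2/(4\tau)}\le2^{d/2}$, and hence $\PPP(\|\h\|_2^2>6d\tau)\le e^{-d}$. Apply this to each row of $\bH^t$ with $d=N$, to each entry of $\bH^t$ with $d=\log(2TN^3)\ge1$, and to $\Xb-\X^T$ with $d=rN$. We find that, for all $t,i,j$,
\begin{equation}
\begin{aligned}
\|\bH^t_{i:}\|_2^2&\le24N\sigma_2^2(T-t),\\
(H^t_{ij})^2&\le24\log(2TN^3)\,\frac{\mu^2r}{N}\,\sigma_2^2(T-t),\\
\|\Xb-\X^T\|_F^2&\le24\,rN\sigma_2^2\kappa .
\end{aligned}
\label{eq:drift}
\end{equation}
As $\bH^T=\mathbf 0$, the probability of failure is at most $(T-1)Ne^{-N}+1/(2N)+e^{-rN}\le TNe^{-N}+1/(2N)$.

\medskip
\noindent
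{\bf (3) Combining the bounds.} Fix a trajectory that satisfies $\cH$ and \eqref{eq:drift}. Then $\X=\X^T$ is feasible, and $v=12V$ satisfies \eqref{eq:v}. Indeed, the first line of \eqref{eq:drift} gives the first condition, while the second line and \eqref{eq:M} give
\begin{align*}
s^t_{ij}\le24\log(2TN^3)\Lambda^2\le\frac{12MV}{N\ell}.
\end{align*}
Substituting $v$ and the third line of \eqref{eq:drift} into \eqref{eq:oracle} proves \eqref{eq:main}, with total failure probability at most $2N^{-1}+TNe^{-N}$.

For the last assertion, note that $B_3=0$ if $\sigma_2=0$ or $w_T=1$. In general, Cauchy--Schwarz gives $\kappa\le(T-1)\sum_tw_t^2(T-t)$. If $M(T-1)\le N^2\ell$, it follows that $rN\sigma_2^2\kappa\le rN^3\ell V/M$, so $B_3\le B_2$ once we take $C_2\ge C_3$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix a trajectory that satisfies $\cH$, \eqref{eq:drift} and $\|\Xb\|_\infty\le a$. Then $\Xb=\Phi(\sum_tw_t\bS^t)$ is feasible, and
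\begin{align*}
(X^t_{ij}-\overline X_{ij})^2\le2(X^t_{ij}-X^T_{ij})^2+8a^2 .
\end{align*}
By step (3) above and the assumption $M\|\w\|_2^2\ge N\ell\max_tw_t^2$, the matrices $\X^t-\Xb$ therefore satisfy \eqref{eq:v} with $v=24V+8a^2\|\w\|_2^2$. With $\X=\Xb$, the last term of \eqref{eq:oracle} vanishes. For a large enough numerical constant $C_2$, we obtain $\|\Xh^T-\Xb\|_F^2\le B_2$ with conditional probability at least $1-1/N$.

Next let $\bP=\I-\Q\Q^\top$, and let $\Gb$ be as in \eqref{eq:G}. The two off-diagonal blocks of $\Phi(\Gb)$ with respect to the range of $\Q$ are $\bP\Phi(\Gb)\Q=\bP\Gb$ and its negative transpose. Hence $\|\Xb-\X^T\|_F^2\ge2\|\bP\Gb\|_F^2$. The variable $\|\bP\Gb\|_F^2$ is distributed as $\sigma_2^2\kappa\chi^2(k)$ with $k=r(N-r)\ge rN/2$. By Chebyshev's inequality, $\chi^2(k)\ge k/2$ except with probability $8/k\le16/N$. Outside all of these exceptional events,
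\begin{align*}
\tfrac12\,rN\sigma_2^2\kappa\le\|\Xb-\X^T\|_F^2\le2\|\Delta^T\|_F^2+2B_2,
\end{align*}
which is the second claim. \hfill$\square$

\end{document}
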